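# The exact price of polynomial decision rules in convex multistage problems with ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multistage robust problems whose constraints are jointly convex in the adjustable variables and in $m\ge2$ uncertain parameters, such as linear problems with fixed recourse. For an ellipsoidal uncertainty region and every degree $d$, we determine the worst-case factor by which the region must be shrunk before an arbitrary policy can be replaced by a polynomial one. This factor is the reciprocal of the largest zero of a Jacobi polynomial, and it does not depend on the number of stages. It equals $m$ for $d=1$ and $\sqrt m$ for $d=2$, and it is $1+\Theta(m^2/d^2)$ for $d\ge m$.

The partial quadratic rule of Ben-Tal and den Hertog attains the factor $\sqrt m$. In the worst case it is therefore optimal among all quadratic rules and among all separable rules. For linear matrix inequality constraints with fixed recourse, the lowest sum-of-squares level attains the factor in every degree. For even $d$ the same upper bound holds for boxes. For two-stage problems, rules with a suitable fixed denominator achieve the same order on every centrally symmetric convex body.

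**Keywords:** adjustable robust counterpart, conic quadratic program, decision rule, ellipsoidal uncertainty, Jacobi polynomial, tightness factor

**JEL Classification:** C61

## 1 Introduction

In adjustable robust optimization [6], some decisions may wait until part of the uncertain data has been observed. These decisions are functions of the data, and optimizing over all such functions is intractable. One therefore restricts them to a class of *decision rules*. Affine rules are the standard choice. For an ellipsoidal uncertainty region, quadratic rules lead to a semidefinite program (SDP) [4], and polynomial rules of any degree can be handled with sums of squares [9, 2].

Ben-Tal and den Hertog [7] proposed a cheaper alternative, in which only the pure squares $a_i^2$ are added to an affine rule. By their S-lemma for simultaneously diagonalizable forms, the robust counterpart of a linear problem then stays conic quadratic. They left the quality of this *partial quadratic rule* for further research. How much do the squares gain, how much is lost by omitting the cross terms, and how much would a higher degree gain?

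We answer these questions exactly in the worst case, for constraints that are jointly convex in the adjustable variables and the $m$ uncertain parameters. Quality is measured by a tightness factor, as in [4]. A class of rules has factor $\vartheta$ if, for uncertainty radius $\rho$, it achieves everything that unrestricted policies achieve for radius $\vartheta\rho$.

Our main result, Theorem 5, concerns an ellipsoid and any number of stages. It states that the best factor $\vartheta_d$ for polynomials of degree $d$ is the reciprocal of the largest zero of an explicit Jacobi polynomial. In particular,
$$\vartheta_1=m,\qquad \vartheta_2=\sqrt m,\qquad \vartheta_3=\sqrt{m+3}-1,\qquad \vartheta_4=\sqrt{(m+2)/3}.$$
The factor is of order $\sqrt{m/d}$ for $2\le d\le m$, and $\vartheta_d-1$ is of order $m^2/d^2$ for $d\ge m$. The worst case is taken over problems of all sizes.

For the same class of convex problems we prove four further results.

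1. On a ball, partial quadratic rules have factor exactly $\sqrt m$. Neither cross terms nor arbitrary functions of single coordinates improve it.
2. On a ball, and for linear matrix inequality (LMI) constraints with fixed recourse, the factor $\vartheta_d$ is attained with sum-of-squares certificates of the lowest possible degree.
3. On a ball, and for even $d\ge m$, no family with the same number of basis functions improves $\vartheta_d^2-1$ by more than an absolute constant factor.
4. For even $d$, the factor for a box is at most $\vartheta_d$. For two-stage problems on any centrally symmetric convex body, polynomials divided by one fixed polynomial achieve the same order as on the ball. This last result is an existence statement.

Earlier a priori guarantees mostly concern affine and piecewise affine rules for problems with nonnegative right-hand side uncertainty. Bertsimas and Goyal [8] obtain the cost ratio $O(\sqrt m)$. On the nonnegative part of a ball, the ratio $O(m^{1/4})$ is obtained in [5] for two stages and in [19] for several. These results use sign restrictions that we do not impose. The papers [9, 20, 21] derive tractable reformulations for quadratic and polynomial rules. We know of no earlier sharp comparison of such rules with unrestricted policies.

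Our proofs average a policy against a nonnegative polynomial kernel. This device is classical in approximation theory [16], and Fang and Fawzi [12] used it for sums of squares on the sphere. The same Jacobi zeros occur in covering bounds for spherical designs [13] and in measure-based bounds for polynomial optimization [14]. What we add is that the averaging can keep all constraints and nonanticipativity exactly, on the whole ellipsoid, and that the resulting constant is optimal.

Section 2 determines the factor, and Section 3 attains it with tractable rules. Section 4 treats other uncertainty regions. Applications follow in Section 5, and open questions in Section 6.

## 2 The case of ellipsoidal uncertainty

### 2.1 The tightness factor

Let $m\ge2$, and let $U\subset\mathbb R^m$ be a compact convex set with $0$ in its interior. We consider
$$(AR_\rho)\quad\begin{cases}\inf_{x,\,y(\cdot)} & c^Tx\\ \text{s.t.} & x\in X,\quad (y(a),a)\in C(x)\quad\forall a\in\rho U\\ & y_j(a)\text{ depends only on }a_1,\dots,a_{k_j},\quad j=1,\dots,n.\end{cases}$$
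The set $X$ is arbitrary, and each $C(x)\subset\mathbb R^n\times\mathbb R^m$ is convex. The basic example is $A(a)x+Dy\le b(a)$ with $A$ and $b$ affine. A worst-case cost that is jointly convex in $(y,a)$ is included through an epigraph variable.

The numbers $k_j\in\{0,\dots,m\}$ describe the stages. If all of them equal $m$, the problem is *two-stage*.

Our constructions never change $x$, so we fix it and write $C=C(x)$. We call $(C,k_1,\dots,k_n)$ a *system*. A policy is *feasible on* $Z$ if it has the prescribed dependence and $(y(a),a)\in C$ for all $a\in Z$. No continuity or measurability is assumed.

**Definition 1** *The tightness factor of a class $\mathcal R$ of rules is the infimum of all $\vartheta\ge1$ with the following property: every system with a policy feasible on $\vartheta U$ has a policy in $\mathcal R$ feasible on $U$.*

An ellipsoid centered at $0$ is the image of the Euclidean unit ball $B$ under an invertible lower triangular matrix. Such a substitution preserves stages and degrees. In Sections 2 and 3 we therefore take $U=B$. Throughout, $u$ denotes a uniformly distributed point of the unit sphere.

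Our lower bounds use the two-stage linear system
$$(P_R)\qquad y\ge0,\qquad \sum_k y_k=1,\qquad R\sum_k y_kv_k=a,$$
in which $v_1,\dots,v_n$ are unit vectors. For each $\vartheta<R$, a sufficiently dense choice of the $v_k$ makes this system feasible on $\vartheta B$. This gives the following principle:

$(*)$ *If, for every choice of the $v_k$, a policy in $\mathcal R$ can be feasible for $(P_R)$ on $B$ only when $R\ge R_0$, then the tightness factor of $\mathcal R$ is at least $R_0$.*

### 2.2 Extremal polynomials and a finite distribution

The coordinate $u_1$ has a density $w$ proportional to $(1-t^2)^\alpha$ on $[-1,1]$, where $\alpha=(m-3)/2$. For $d\ge1$ write $d=2r+\varepsilon$ with $\varepsilon\in\{0,1\}$. Let $P=P_{r+1}^{(\alpha,\alpha+\varepsilon)}$ be the Jacobi polynomial of degree $r+1$, which is orthogonal for the weight $(1+t)^\varepsilon w(t)$. We define
$$\theta_d=\text{the largest zero of }P,\qquad \vartheta_d=\frac1{\theta_d},\qquad p_d(t)=c_d\,(1+t)^\varepsilon\left(\frac{P(t)}{t-\theta_d}\right)^2,$$
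where $c_d>0$ is chosen so that $\int p_dw=1$. The next lemma goes back to Chebyshev; see [18].

**Lemma 2** *Every polynomial $p$ of degree at most $d$ that is nonnegative on $[-1,1]$ satisfies $\int t\,p\,w\le\theta_d\int p\,w$. Equality holds for $p=p_d$.*

**Proof:** For $\varepsilon=0$, take the Gauss rule for $w$ whose nodes are the zeros of $P$. For $\varepsilon=1$, take the Gauss–Radau rule whose nodes are these zeros and $-1$. In both cases the rule has positive weights and is exact up to degree $d+1$. Applying it to $(\theta_d-t)p(t)$ gives the inequality. Equality for $p_d$ follows because $P$ is orthogonal to $P/(t-\theta_d)$. □

Taking $p=1+t$ shows that $\theta_d>0$. The lemma also shows that $\vartheta_d$ is nonincreasing in $d$, so it suffices to estimate it for even $d$. We use Laguerre's classical argument [18]; see also [11].

**Lemma 3** *For even $d\ge2$,*
$$\frac{m^2-1}{d(d+2m)}\le\vartheta_d^2-1\le\frac{4(m^2-1)}{d(d+2m)}.\tag{1}$$

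**Proof:** Put $\theta=\theta_d$ and $s_i=1/(\theta-t_i)>0$, where $t_1,\dots,t_r$ are the other zeros of $P$. At $\theta$ we have $P''/P'=2\sum s_i$ and $P'''/P'=3[(\sum s_i)^2-\sum s_i^2]$. Hence
$$0\le P'''/P'\le\tfrac34(P''/P')^2.$$
The equation $(1-t^2)P''-(m-1)tP'+(r+1)(r+m-1)P=0$ and its derivative give, at $\theta$,
$$\frac{P''}{P'}=\frac{(m-1)\theta}{1-\theta^2},\qquad \frac{P'''}{P'}=\frac{(m^2-1)\theta^2}{(1-\theta^2)^2}-\frac{r(r+m)}{1-\theta^2}.$$
Substituting and multiplying by $(1-\theta^2)^2/\theta^2$, we get
$$0\le m^2-1-r(r+m)(\vartheta_d^2-1)\le\tfrac34(m-1)^2\le\tfrac34(m^2-1).$$
Since $4r(r+m)=d(d+2m)$, this is (1). □

An arbitrary policy cannot be integrated. We therefore replace the uniform distribution by a finite one that imitates it after every stage.

**Lemma 4** *There is a random unit vector $\xi\in\mathbb R^m$ with finitely many values and the following property. For each $0\le k<m$, conditionally on $\xi'=(\xi_1,\dots,\xi_k)$, the remaining coordinates equal $\sqrt{1-\|\xi'\|^2}\,\eta$. Here $\eta$ has the same moments up to degree $d+1$ as a uniform unit vector in $\mathbb R^{m-k}$.*

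**Proof:** We use induction on the dimension, starting with a random sign in dimension one. Let $\zeta$ be the vector for dimension $m-1$. Let $t\in(-1,1)$ be independent of $\zeta$ and distributed according to a Gauss rule for $w$ that is exact up to degree $d+1$. Put $\xi=(t,\sqrt{1-t^2}\,\zeta)$.

For $k\ge1$ the property is inherited from $\zeta$. For $k=0$, a monomial of degree at most $d+1$ in $\xi$ has the form $t^l(1-t^2)^{|\beta|/2}\zeta^\beta$. If $|\beta|$ is odd, its mean is zero. If $|\beta|$ is even, the factor in $t$ is a polynomial of degree at most $d+1$. In both cases the mean is the same as for $u$. □

### 2.3 The exact factor

**Theorem 5** *For an ellipsoid in $\mathbb R^m$, $m\ge2$, and any $d\ge1$, the tightness factor of polynomial rules of degree at most $d$ equals $\vartheta_d$. More precisely:*

*(i) If a system, with any number of stages, has a policy feasible on $\vartheta_dB$, then it has a polynomial policy $\hat y$ of degree at most $d$ that is feasible on $B$ and affine in $a_m$.*

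*(ii) For each $\vartheta<\vartheta_d$ there is a two-stage linear system with a policy feasible on $\vartheta B$, but with no polynomial policy of degree at most $d$ feasible on $B$.*

**Proof:** We start with (i). Let $y$ be feasible on $\vartheta_dB$, take $\xi$ from Lemma 4, and put
$$\tilde y(a)=\mathbb E\left[p_d(\xi^Ta)\,y(\vartheta_d\xi)\right].\tag{2}$$
This is a polynomial map of degree at most $d$. We proceed in three steps.

- **Step I: the constraints hold on the sphere.** Let $\|a\|=1$. The moments of $\xi$ and $u$ agree up to degree $d+1$. Rotational symmetry and Lemma 2 therefore give
$$\mathbb E\,p_d(\xi^Ta)=1,\qquad \mathbb E\left[p_d(\xi^Ta)\,\vartheta_d\xi\right]=a.\tag{3}$$
Since $p_d\ge0$ on $[-1,1]$, the point $(\tilde y(a),a)$ is a convex combination of the points $(y(\vartheta_d\xi),\vartheta_d\xi)\in C$. So it lies in $C$.

- **Step II: nonanticipativity.** We modify $\tilde y$ without changing its values on the sphere. Suppose first that $k=k_j<m$, and split $a=(a',a'')$ and $\xi=(\xi',\xi'')$ after coordinate $k$. The value $y_j(\vartheta_d\xi)$ depends only on $\xi'$, so in (2) we may condition on $\xi'$. By Lemma 4, for $l\le d$,
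$$\mathbb E\left[(\xi''^Ta'')^l\mid\xi'\right]=\begin{cases}0&\text{if $l$ is odd}\\ b_l\,(1-\|\xi'\|^2)^{l/2}\,\|a''\|^l&\text{if $l$ is even,}\end{cases}$$
with constants $b_l$. Expanding $p_d(\xi'^Ta'+\xi''^Ta'')$ shows that $\tilde y_j$ is a polynomial in $a'$ and $\|a''\|^2$. We obtain $\hat y_j$ by replacing $\|a''\|^2$ with $1-\|a'\|^2$. It depends only on $a'$ and has degree at most $d$.

  If $k_j=m$, we obtain $\hat y_j$ by repeatedly replacing $a_m^2$ with $1-\sum_{i<m}a_i^2$. In both cases $\hat y_j$ is affine in $a_m$ and agrees with $\tilde y_j$ on the sphere.

- **Step III: the constraints hold on the ball.** Each $a\in B$ lies on a chord parallel to the last coordinate axis. Along this chord the map $a\mapsto(\hat y(a),a)$ is affine. By Step I its values at both endpoints lie in $C$. Hence $(\hat y(a),a)\in C$.

We turn to (ii). Let $y$ be a polynomial policy of degree at most $d$ that is feasible for $(P_R)$ on $B$. Average $y_k$ over the orthogonal maps that fix $v_k$. On the sphere, the result is a polynomial of degree at most $d$ in $t=v_k^Tu$, and it is nonnegative on $[-1,1]$. Lemma 2 yields $\mathbb E[y_k(u)\,v_k^Tu]\le\theta_d\,\mathbb E\,y_k(u)$. Consequently,
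$$1=\mathbb E\,u^Tu=R\sum_k\mathbb E\left[y_k(u)\,v_k^Tu\right]\le R\,\theta_d.$$
Thus $R\ge\vartheta_d$, and (ii) follows as in $(*)$. □

**Example.** For $d=1,2,3,4$ the polynomial $P$ is proportional to
$$mt-1,\qquad mt^2-1,\qquad (m+2)t^2-2t-1,\qquad (m+2)t^3-3t.$$
This gives the values in the introduction. For $m=10$ they are approximately $10$, $3.16$, $2.61$ and $2$. For $m=2$ we have $\vartheta_d=1/\cos(\pi/(d+2))$. □

The systems $(P_R)$ are large. For fixed $d$, however, a loss of order $\sqrt m$ already occurs in small problems.

**Example.** Let $g_1,\dots,g_n\in\{-1,1\}^m$ be a sample space of four-wise independent uniform signs, with $n=O(m^2)$ [1]. Consider the two-stage system
$$|y_k|\le1\quad\forall k,\qquad \frac Rn\sum_ky_kg_k=a.$$
For a unit vector $v$, the numbers $g_k^Tv$ have second moment $1$ and fourth moment at most $3$. By Hölder's inequality their mean absolute value is at least $1/\sqrt3$. So the system is feasible on $(R/\sqrt3)B$.

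A polynomial policy of degree $d$ that is feasible on $B$ has $\|\nabla y_k(0)\|\le d$, by Bernstein's inequality [10]. Differentiating the equation and taking the trace gives $m\le R\,d\sqrt m$. The loss on these systems is therefore at least $\sqrt{m/3}/d$. □

### 2.4 Other basis functions

The next bound applies to any basis, even one chosen after seeing the problem. It covers, for instance, piecewise affine rules with at most $N/(m+1)$ pieces.

**Theorem 6** *Let $\mathcal R_N$ consist of all policies whose components are Borel functions spanning a space of dimension at most $N$. Its tightness factor $\vartheta$ on the ball satisfies*
$$\vartheta^2-1\ge\left((eN)^{2/(m-1)}-1\right)^{-1}.\tag{4}$$

**Proof:** Let $y\in\mathcal R_N$ be feasible for $(P_R)$ on $B$. On the sphere the $y_k$ span a space of bounded functions, with a basis $f_1,\dots,f_{N'}$, where $N'\le N$. Choose points $z_1,\dots,z_{N'}$ on the sphere that maximize $|\det(f_i(z_l))|$ up to a factor $1+\delta$. Cramer's rule gives $y_k(z)\le(1+\delta)\sum_ly_k(z_l)$ for every unit vector $z$. Summing over $k$ and letting $\delta\to0$, we find
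$$\sum_k\sup_{\|z\|=1}y_k(z)\le N.$$

Now draw $u$, then draw $k$ with probability $y_k(u)$, and put $\omega=v_k^Tu$. The constraints give $\mathbb E\,\omega=1/R$. For $0\le t\le1$, the standard cap estimate $\Pr(u_1>t)\le(1-t^2)^{(m-1)/2}$ gives
$$\Pr(\omega>t)\le N(1-t^2)^{(m-1)/2}.$$
Hence the convex function $\phi(t)=-\frac{m-1}2\ln(1-\max(t,0)^2)$ satisfies $\Pr(\phi(\omega)>s)\le Ne^{-s}$ for $s\ge0$. By Jensen's inequality,
$$\phi(1/R)\le\mathbb E\,\phi(\omega)\le\int_0^\infty\min(1,Ne^{-s})\,ds=\ln(eN).$$
This is (4) with $R$ in place of $\vartheta$, and $(*)$ finishes the proof. □

The rules of Theorem 5 use at most $N=2\binom{m-1+d}{d}$ monomials. Let $d$ be even.

- If $d\ge m$, then $N\le2(2ed/(m-1))^{m-1}$. The right-hand side of (4) is then at least $(m-1)^2/(16e^4d^2)$.
- If $d<m$, then $N\le2(2em/d)^d$. Hence $\frac{2}{m-1}\ln(eN)\le\frac{6d}m\ln(2em/d)$, and this quantity is bounded by an absolute constant.

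Comparing with (1), the class $\mathcal R_N$ satisfies
$$\vartheta^2-1\ge c\,\frac{\vartheta_d^2-1}{\ln(2+m/d)}$$
for an absolute constant $c>0$. For $d\ge m$, polynomials are thus optimal up to a constant among all bases of their size.

## 3 Tractable rules that attain the factor

### 3.1 Partial quadratic rules

A rule is *separable* if it has the form $\sum_if_i(a_i)$, with arbitrary vector-valued functions $f_i$. It is *partial quadratic* if all $f_i$ are polynomials of degree at most two.

**Theorem 7** *On the ball, and for any number of stages, partial quadratic rules, quadratic rules and separable rules all have tightness factor exactly $\sqrt m$.*

**Proof:** Let $y$ be feasible on $\sqrt mB$, and define
$$\lambda_i^\pm(a)=\frac{(1\pm\sqrt m\,a_i)^2}{4m},\qquad \hat y(a)=y(0)+\sum_{i,\pm}\lambda_i^\pm(a)\left(y(\pm\sqrt m\,e_i)-y(0)\right).$$
For $a\in B$ the weights are nonnegative, and their sum is $(1+\|a\|^2)/2\le1$. Moreover, $\sqrt m(\lambda_i^+-\lambda_i^-)=a_i$. So $(\hat y(a),a)$ is a convex combination of points of $C$.

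If $i>k_j$, then $y_j(\pm\sqrt m\,e_i)=y_j(0)$, so $\hat y_j$ does not involve $a_i$. This proves the upper bound for all three classes.

The lower bound for quadratic rules is part of Theorem 5. For separable rules, let $y$ be separable and feasible for $(P_R)$ on $B$. At the points $a=s/\sqrt m$ with $s\in\{-1,1\}^m$, we can write $y_k=\alpha_k+\beta_k^Ts$. The constraints give
$$\|\beta_k\|_1\le\alpha_k,\qquad\sum_k\alpha_k=1,\qquad R\sum_kv_k\beta_k^T=I/\sqrt m.$$
Taking the trace yields $\sqrt m\le R\sum_k\|\beta_k\|\le R$, and $(*)$ applies. □

Under a partial quadratic rule, a linear constraint with fixed recourse becomes $\alpha+\beta^Ta+\sum_i\delta_ia_i^2\ge0$ on $\rho B$. Its coefficients are affine in the decision variables. By [7], it holds if and only if there are $\lambda\ge0$ and $z\ge0$ with
$$\alpha\ge\lambda\rho^2+\sum_iz_i,\qquad\lambda+\delta_i\ge0,\qquad\beta_i^2\le4z_i(\lambda+\delta_i)\quad\forall i.$$
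For such constraints, the improvement from $m$ to $\sqrt m$ is therefore obtained within conic quadratic programming. Cross terms may help on a particular problem, but they do not improve the worst case.

### 3.2 Rules of higher degree

Testing nonnegativity of a polynomial is hard in general. We now show that the rule of Theorem 5 has a certificate of minimal degree.

An *LMI with fixed recourse* is a constraint $L(x,y,a)\succeq0$, where the symmetric matrix $L$ is affine in $(y,a)$ for fixed $x$ and affine in $(x,y)$ for fixed $a$. Linear and conic quadratic constraints with fixed recourse are special cases. A matrix polynomial is a *sum of squares* if it equals $H(a)^TH(a)$ for some matrix polynomial $H$.

**Theorem 8** *Let $C(x)$ be defined by LMIs with fixed recourse, and suppose that some policy is feasible on $\vartheta_dB$. Put $\ell=\lceil d/2\rceil$. For each of these LMIs, the policy $\hat y$ of Theorem 5 satisfies*
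$$L(x,\hat y(a),a)=S_0(a)+(1-\|a\|^2)S_1(a),\tag{5}$$
*where $S_0$ and $S_1$ are sums of squares of degrees at most $2\ell$ and $2\ell-2$.*

**Proof:** On the sphere, (2) and (3) give
$$L(x,\hat y(a),a)=\mathbb E\left[p_d(\xi^Ta)\,L(x,y(\vartheta_d\xi),\vartheta_d\xi)\right].$$
For even $d$ the polynomial $p_d$ is a square. For odd $d$ it is a square times $1+t$, and $1+\xi^Ta=\frac12\|\xi+a\|^2$ on the sphere. On the sphere the matrix therefore equals a finite sum $\sum_ih_i(a)^2L_i$, with $L_i\succeq0$ and $\deg h_i\le\ell$.

Using the equation of the sphere, we may take $h_i=f_i+a_mg_i$, where $f_i$ and $g_i$ do not involve $a_m$ and $\deg g_i\le\ell-1$. Put
$$S_0=\sum_ih_i^2L_i,\qquad S_1=\sum_ig_i^2L_i.$$
The terms in $a_m^2$ cancel on the right of (5). Both sides are thus affine in $a_m$, and they agree on the sphere. They then agree on $B$, and hence identically. □

Identity (5) is linear in $x$, in the coefficients of $\hat y$, and in the Gram matrices of $S_0$ and $S_1$. For fixed $d$ it is a semidefinite constraint of polynomial size.

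## 4 Other uncertainty regions

### 4.1 Boxes

**Theorem 9** *Let $U=[-1,1]^m$, and let $d=2r\ge2$. For any number of stages, polynomial rules of degree at most $d$ have tightness factor at most $\vartheta_d$.*

**Proof:** Let $\xi$ be a uniform vertex of $U$, let $a$ be a fixed vertex, and put $t=\xi^Ta/m$. The numbers $\kappa=\mathbb E\,p_d(t)>0$ and $\theta=\mathbb E[t\,p_d(t)]/\kappa$ do not depend on $a$. By symmetry, $\mathbb E[p_d(t)\,\xi]=\kappa\theta a$.

We first show that $\theta\ge\theta_d$, by the positivity argument familiar from bounds for codes and designs [13]. Let $Q_k$ be the orthonormal polynomials for $w$, with positive leading coefficients. Each kernel $Q_k(v^Tz)$ is positive semidefinite on the unit sphere [17].

By the Christoffel–Darboux formula, $Q_{r+1}(t)/(t-\theta_d)$ is a positive multiple of $\sum_{k\le r}Q_k(\theta_d)Q_k(t)$. The coefficients $Q_k(\theta_d)$ are positive by interlacing. The Schur product theorem now shows that $(t-\theta_d)p_d(t)$ defines a positive semidefinite kernel. Summing it over all pairs of normalized vertices gives $\theta\ge\theta_d$.

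Let $y$ be feasible on $\vartheta_dU$. For vertices $a$, put
$$\hat y(a)=\kappa^{-1}\,\mathbb E\left[p_d(\xi^Ta/m)\,y(\xi/\theta)\right].$$
Then $(\hat y(a),a)\in C$. If $i>k_j$, changing the signs of $a_i$ and $\xi_i$ together shows that $\hat y_j$ does not depend on $a_i$.

The multilinear extension of $\hat y$ keeps this property and has degree at most $d$. It is feasible on $U$, because multilinear interpolation takes convex combinations of vertex values and reproduces $a$. □

### 4.2 General convex regions

The rate $d^{-2}$ for polynomial rules does not extend to multistage problems on all regions.

**Example.** Let $U=\{a\in\mathbb R^2:|a_1|+|a_2|\le1\}$. Take one variable $y(a_1)$, subject to $|a_1|\le y\le R-|a_2|$. The policy $|a_1|$ is feasible on $RU$. Any policy feasible on $U$ approximates $|t|$ on $[-1,1]$ within $R-1$. By Bernstein's theorem on $|t|$ [10], a polynomial of degree $d$ needs $R-1\ge c/d$, with $c>0$ absolute. □

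For two-stage problems we can recover the order of (1) on every symmetric region. The price is one denominator, which does not depend on the problem.

**Theorem 10** *Let $U\subset\mathbb R^m$ be compact and convex with $0$ in its interior, and let $-U\subset\gamma U$ with $\gamma\ge1$. Let $r\ge1$ be an integer, put $s=\lfloor r/(m+1)\rfloor$, and let*
$$\vartheta>\min\left\{\gamma\sqrt{1+\frac{m-1}r},\ \ 1+\frac{e\gamma}{s^2}\right\},\tag{6}$$
*where the second term is omitted if $s=0$. Then there is a polynomial $q$ of degree at most $2r$, with $q\ge1$ on $U$, that has the following property. Every two-stage system with a policy feasible on $\vartheta U$ has a policy $Y/q$ feasible on $U$, where $Y$ is a polynomial map of degree at most $2r$.*

**Proof:** Let $\mathcal P$ be the cone of polynomials of degree at most $2r$ that are nonnegative on $U$. Let $\mathcal K$ be the convex cone generated by the maps $a\mapsto p(a)(a-\vartheta\xi)$, with $p\in\mathcal P$ and $\xi\in U$.

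It suffices to show that $\mathcal K$ is a linear space. Indeed, the map $a\mapsto-a$ then belongs to $\mathcal K$. So there is an identity $\sum_{k\ge0}\pi_k(a)(a-\vartheta\xi_k)=0$, with $\pi_0=1$, $\xi_0=0$, $\pi_k\in\mathcal P$ and $\xi_k\in U$. By convexity of $C$ we can take
$$q=\sum_k\pi_k,\qquad Y=\sum_k\pi_k\,y(\vartheta\xi_k).$$

Suppose that $\mathcal K$ is not a linear space. We derive a contradiction in four steps.

- **Step I: a measure.** Some linear functional is nonnegative on $\mathcal K$ and does not vanish identically there. Write it as $f=(f_1,\dots,f_m)$, where each $f_i$ acts on scalar polynomials, and put $\nu(p)=\vartheta^{-1}\sum_if_i(a_ip)$. Using the points $\xi$ and $-\xi/\gamma$ of $U$, we get
$$-\gamma\,\nu(p)\le\xi^Tf(p)\le\nu(p)\qquad\forall p\in\mathcal P,\ \xi\in U.\tag{7}$$
Hence $\nu\ge0$ on $\mathcal P$. Also $\nu\neq0$, since otherwise (7) would make the functional vanish on $\mathcal K$. As $U$ is compact, on polynomials of degree at most $2r$ the functional $\nu$ is integration against a nonzero, finitely supported measure on $U$. We denote this measure by $\nu$ too.

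  For polynomials $g,h$ of degree at most $r$, polarization in (7) gives
$$|\xi^Tf(gh)|\le\gamma\,\|g\|\,\|h\|,\tag{8}$$
with norms in $L^2(\nu)$. Since $U$ spans $\mathbb R^m$, each $f_i(gh)$ depends only on the classes of $g$ and $h$ in $L^2(\nu)$.

- **Step II: a trace identity.** Let $G,H\subset L^2(\nu)$ be spaces of polynomials of degree at most $r$, with orthonormal bases $(g_k)$ and $(h_l)$. Put $G_\xi=\sum_kg_k(\xi)g_k$, define $H_\xi$ likewise, and set
$$\tau(G,H)=\int\xi^Tf(G_\xi H_\xi)\,d\nu(\xi)=\sum_{i,k,l}f_i(g_kh_l)\int a_ig_kh_l\,d\nu.$$
This quantity is symmetric, and additive over orthogonal sums. By (8) and the Cauchy–Schwarz inequality,
$$|\tau(G,H)|\le\gamma\sqrt{\dim G\,\dim H}.\tag{9}$$
Suppose that $G$ has degree at most $r-1$ and that $a_iG\subset H$ for all $i$. Summing over $l$ first gives
$$\tau(G,H)=\sum_{i,k}f_i(a_ig_k^2)=\vartheta\dim G.\tag{10}$$

- **Step III: the first term of (6).** Let $N_k$ be the dimension in $L^2(\nu)$ of the forms of degree $k$. Let $D_k$ be that of all polynomials of degree at most $k$. We need the classical growth bounds
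$$kN_k\le(m+k-1)N_{k-1},\qquad kD_k\le(m+k)D_{k-1}.\tag{11}$$
To prove them, call a monomial *standard* if it is not in the $L^2(\nu)$-span of the lexicographically smaller monomials of the same degree. There are $N_k$ standard monomials of degree $k$, and divisors of standard monomials are standard.

  Give each pair $(a^\beta,i)$, with $a^\beta$ standard of degree $k$, the weight $\beta_i$. The total weight is $kN_k$. The pairs with a given quotient $a^\beta/a_i$ have total weight at most $m+k-1$. This proves the first bound. The second follows by adding a variable $a_0=1$.

  Applying (10) to the constants and the linear forms shows that $N_1>0$. So $\nu$ has mass outside the origin, and all $N_k$ are positive. Now let $G$ and $H$ be the forms of degrees $r-1$ and $r$. Then (9)–(11) give
$$\vartheta\le\gamma\sqrt{N_r/N_{r-1}}\le\gamma\sqrt{1+(m-1)/r}.$$

- **Step IV: the second term of (6).** Assume $s\ge1$. For $0\le k\le r$, let $E_k$ be the orthogonal complement of the polynomials of degree below $k$ within those of degree at most $k$. Put $n_k=\dim E_k$ and $\tau_{kl}=\tau(E_k,E_l)$. By orthogonality, $\tau_{kl}=0$ for $|k-l|\ge2$. By (10), $\sum_l\tau_{kl}=\vartheta n_k$ for $k<r$.

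  Let $b_k=\min\{1,(r-k)/s\}$. Apply the upper bound in (7) to $p=(\sum_kb_k(E_k)_\xi)^2$, and integrate over $\xi$. Since $b_r=0$, we obtain
$$\sum_kb_k^2n_k\ge\sum_{k,l}b_kb_l\tau_{kl}=\vartheta\sum_kb_k^2n_k-\sum_{k<r}\tau_{k,k+1}(b_k-b_{k+1})^2.$$
Together with (9) and $\vartheta>1$, this yields
$$(\vartheta-1)D_{r-s}\le\frac\gamma{s^2}\sum_{k<r}\sqrt{n_kn_{k+1}}\le\frac{\gamma D_r}{s^2}.$$
By (11), $D_r/D_{r-s}\le\exp(ms/(r-s))\le e$. Hence $\vartheta\le1+e\gamma/s^2$.

Steps III and IV together contradict (6). □

For a centrally symmetric region we have $\gamma=1$. Use the first term of (6) for $r\le m$ and the second for $r>m$. By (1), we can then choose $\vartheta$ so that $\vartheta^2-1$ is at most an absolute constant times $\vartheta_{2r}^2-1$.

Theorem 10 is related to the approximation of convex bodies by polytopes with few vertices [3, 15]. Barvinok [3] also uses the dimension of a space of polynomials. Here we additionally need barycentric coordinates of low degree.

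## 5 Applications

We describe three consequences of Theorems 5 and 8. In all of them $U=B$, and the constraints are LMIs with fixed recourse.

**Bounds on the fully adjustable optimum.** Let $z(\rho)$ be the value of $(AR_\rho)$. Let $z_d(\rho)$ be the value obtained with rules of degree $d$ and the certificates (5), scaled to radius $\rho$. Then
$$z_d(\rho/\vartheta_d)\le z(\rho)\le z_d(\rho).$$
Solving the same model at two radii thus brackets the true multistage optimum.

Suppose in addition that $X$ is convex, that the LMIs are jointly affine in $(x,y,a)$, and that $z(\rho)$ and $z(2\rho)$ are finite. Policies $y^1$ and $y^2$ for radii $\rho$ and $2\rho$ combine into the policy
$$(1-\lambda)\,y^1\!\left(\frac a{1+\lambda}\right)+\lambda\,y^2\!\left(\frac{2a}{1+\lambda}\right)$$
for radius $(1+\lambda)\rho$, where $0\le\lambda\le1$. For $\vartheta_d\le2$ it follows that
$$0\le z_d(\rho)-z(\rho)\le(\vartheta_d-1)\,\bigl(z(2\rho)-z(\rho)\bigr).$$
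In this setting a hierarchy of the type proposed in [9] converges at the rate $O(m^2/d^2)$, whatever the number of stages.

**Implementation errors with auxiliary variables.** Many constraints $x\in K$ become conic quadratic only after auxiliary variables $y$ are added. A bound on a sum of norms is an example. When we require $x+a\in K$ for all $\|a\|\le\rho$, these variables must be allowed to depend on the error $a$. Theorem 8 gives a safe semidefinite approximation that accepts every $x$ with $x+\vartheta_d\rho B\subset K$. The same guarantee holds when later decisions may correct errors that have already been observed.

**Design centering.** Let $K$ be a bounded projection of a polyhedron. Zhen and den Hertog [22] use decision rules to inscribe ellipsoids in such sets. For the largest inscribed ball, our results show that rules of degree $d$ certify at least the fraction $1/\vartheta_d$ of the optimal radius. The fraction $1/\sqrt m$ needs only conic quadratic constraints at each trial radius.

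## 6 Concluding remarks

For multistage problems that are jointly convex in the adjustable variables and an ellipsoidal uncertainty, the worst-case loss of polynomial decision rules is exactly $\vartheta_d$. Additional stages do not increase it. For LMIs with fixed recourse, requiring sum-of-squares certificates does not increase it either. In degree two, the partial quadratic rule of [7] already obtains the full worst-case benefit.

Two questions remain open. First, for linear problems of size polynomial in $m$ and $2\le d\le m$, we have only placed the loss between the orders $\sqrt m/d$ and $\sqrt{m/d}$. Second, we do not know whether the denominator in Theorem 10 can be taken constant, or whether it can be computed efficiently.
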